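# A Short Proof of the Polyhedral Instability Rate in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2026) state that online learning with piecewise-linear losses has regret $\Theta(\sqrt{(1+\mathrm{RS}_T)\,T\log V_{\max}})$, where $\mathrm{RS}_T$ counts changes of the active region and $V_{\max}$ bounds the number of vertices of a region. Against the round-wise comparator in their setup, this is false: regret can be $T/2$ with no switches. Their proof uses a different comparator, the best point of the active region in each epoch. For that comparator we prove the rate, capped at the trivial bound $T$, for all parameter values. The upper bound is one product inequality and needs no advance knowledge of the switches. The lower bound uses one coin per round and a fourth moment. The same arguments cover submodular–concave games.

## 1 Introduction

Routing traffic and placing sensors both call for a new combinatorial decision whenever conditions change. Convex relaxations of such problems often have losses that are affine on each region of a fixed polyhedral partition. Li et al. [1] proposed measuring their difficulty by how often the optimum moves to another region. Their main result [1, Theorem 4.3] is the rate

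$$
\Theta\Big(\sqrt{(1+\mathrm{RS}_T)\,T\log V_{\max}}\Big). \tag{1}
$$

This statement needs two corrections. First, their setup compares the learner with each round's optimum, and (1) is false for that benchmark (Proposition 4.4). We use the benchmark that their proof controls [1, Appendix D.4], which stays fixed between region switches. Second, bounded losses give regret $O(T)$, so the lower bound must be capped at $T$.

The upper bound in [1] applies the multiplicative-weights theorem to each epoch, tunes it to that epoch's eventual length, and sums by Cauchy–Schwarz. The lower bound imports the minimax theorem for expert advice. For the independent vertex losses used there, this amounts to estimating the maximum of $V_{\max}$ random walks (see [2]).

This paper removes all of these steps. The two halves of our proof rest on the inequality $\ln(1+z)\ge z-z^2$ and on the fourth moment of a sum of signs. The update rule comes from [3, 4], and the use of block majorities from [5].

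The contributions are as follows.

- We prove the upper bound with one learning rate and one product over the whole horizon. The learner sees the active region only after it acts.
- We prove the lower bound with an explicit convex loss, the distance to a random facet of a cube.
- We obtain both bounds for submodular–concave games, and we show that (1) fails against both the round-wise optimum and the best fixed action.

## 2 Problem Setup and Background

**Polyhedral losses.** A convex set $\mathcal X\subset\mathbb R^d$ is divided into finitely many polytopes, called *regions*. Each has at most $V=V_{\max}\ge2$ vertices. A fixed rule assigns each shared boundary point to one region containing it. Every loss $\ell_t:\mathcal X\to[0,1]$ is affine on every region. For losses in $[-M,M]$, our bounds on $\mathrm{Reg}_T$ scale by $2M$.

**Online protocol.** The *active region* $\mathcal R_t$ is the region assigned to a minimizer $x_t^\star$ of $\ell_t$. In round $t=1,\dots,T$, the learner plays $x_t\in\mathcal X$ and then observes $\ell_t$ and $\mathcal R_t$. The switch count is $\mathrm{RS}_T=|\{t<T:\mathcal R_{t+1}\ne\mathcal R_t\}|$.

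**Epoch regret.** The switches cut time into $J=1+\mathrm{RS}_T$ *epochs* $I_1,\dots,I_J$, with active regions $P_1,\dots,P_J$. Define

$$
\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(x_t)-\sum_{j=1}^J\min_{u\in P_j}\sum_{t\in I_j}\ell_t(u). \tag{2}
$$

Each minimum is attained at a vertex, and $\mathrm{Reg}_T\le T$.

**Submodular–concave games.** Let $\mathcal Y$ be compact and convex, with Euclidean diameter $D$. A payoff $f^t:2^{[n]}\times\mathcal Y\to[0,1]$ is submodular in its first argument and concave in its second. Its Lovász extension $f_L^t(\cdot,y)$ equals $f^t(S,y)$ at $\mathbf 1_S$ and is affine on each cell

$$
\{x\in[0,1]^n:x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\}.
$$

These cells are simplices, so $V=n+1$. The active cell is found by sorting a minimizer of $\max_y f_L^t(\cdot,y)$, with ties broken by index. Its switch count is written $\mathrm{SC}_T$. The learner plays $(x_t,y_t)$, and $f_L^t(x_t,\cdot)$ is assumed to have a supergradient of norm at most $L_y$ at $y_t$. The analogue of (2) is

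$$
\mathrm{Gap}_T=\max_{y\in\mathcal Y}\sum_{t=1}^T f_L^t(x_t,y)-\sum_{j=1}^J\min_{u\in P_j}\sum_{t\in I_j}f_L^t(u,y_t).
$$

## 3 One Product Controls Regret

### 3.1 A Self-Normalizing Update

The learner keeps a probability vector $p$ on the vertices of the last observed active region.

> **Algorithm 1** (rate $0<\eta\le1/2$). In round $t$:
>
> 1. Play $x_t=\sum_v p(v)\,v$. In round 1, play any point.
> 2. Observe $\ell_t$ and $\mathcal R_t$.
> 3. If $t$ opens an epoch, make $p$ uniform on the vertices of $\mathcal R_t$. Otherwise, set
> $$p(v)\leftarrow p(v)\big(1+\eta(\ell_t(x_t)-\ell_t(v))\big).$$

**Theorem 3.1 (Upper bound).** *If $\mathrm{RS}_T\le s$, then Algorithm 1 with $\eta=\min\{1/2,\sqrt{(1+s)\ln(2V)/T}\}$ satisfies*

$$
\mathrm{Reg}_T\le2\sqrt{(1+s)\,T\ln(2V)}.
$$

The reason is that a probability starting at $1/V$ can grow by a factor of at most $V$. The proof is in Appendix A.1.

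### 3.2 Unknown Switch Counts and Games

Theorem 3.1 suffices for the minimax rate. Adding one index to the weights also removes the need to know $s$.

**Theorem 3.2 (Unknown switch count).** *A deterministic learner that is not told $\mathrm{RS}_T$ can guarantee*

$$
\mathrm{Reg}_T\le2\sqrt{(1+\mathrm{RS}_T)\,T\ln(4V)}.
$$

**Corollary 3.3 (Games).** *In submodular–concave games, a deterministic learner can guarantee*

$$
\mathrm{Gap}_T\le2\sqrt{(1+\mathrm{SC}_T)\,T\ln(4n+4)}+L_yD\sqrt T.
$$

This uses neither the permutation oracle nor the tracking condition of [1]. Both proofs are in Appendix A.

## 4 Lower Bounds and the Matching Rate

### 4.1 Random Facets Force Regret

In the lower bounds, the loss sequence is drawn independently of the learner, which may be randomized. All the losses are convex and 1-Lipschitz.

**Theorem 4.1 (Lower bound).** *For all integers $V\ge2$ and $0\le s<T$, there are a partition with at most $V$ vertices per region and a random loss sequence with $\mathrm{RS}_T=s$ such that every learner has*

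$$
\mathbb E\,\mathrm{Reg}_T\ge\tfrac1{15}\sqrt{T\min\{T,(1+s)\lfloor\log_2V\rfloor\}}.
$$

*This holds even if all active regions are announced in advance.*

A vertex of a $k$-dimensional cube stores $k$ bits. In each epoch the comparator can therefore match the majority in $k$ blocks of coin tosses, while the learner can only guess. The proof is in Appendix B.2.

**Theorem 4.2 (Lower bound for games).** *For all $n\ge2$ and $0\le s<T$, there is a random sequence of submodular–concave games with $\mathrm{SC}_T=s$ such that every learner has*

$$
\mathbb E\,\mathrm{Gap}_T\ge\tfrac1{10}\sqrt{T\min\{T,(1+s)\lfloor\log_2(n+1)\rfloor\}}.
$$

Here the bits are stored by binary search along a chain (Appendix B.3).

### 4.2 The General Polyhedral Rate

Theorems 3.1 and 4.1, together with $\mathrm{Reg}_T\le T$, give the main result. Corollary 3.3 and Theorem 4.2 give its version for games.

**Theorem 4.3 (Matching rate).** *Let $V\ge2$ and $0\le s<T$. In the worst case over partitions with at most $V$ vertices per region, the minimax epoch regret on sequences with $\mathrm{RS}_T=s$ is*

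$$
\Theta\Big(\min\big\{T,\sqrt{(1+s)\,T\log V}\big\}\Big),
$$

*with absolute constants. In particular, (1) holds whenever $(1+s)\log V\le T$. For games with $n\ge2$ and $\mathrm{SC}_T=s$, the same rate holds for $\mathrm{Gap}_T$ with $V=n+1$, up to the additive term $L_yD\sqrt T$ in the upper bound.*

### 4.3 The Comparator Matters

Li et al. name two benchmarks in their introduction: the round-wise optimum and the best fixed action. Neither obeys (1).

**Proposition 4.4 (Other comparators).** *On the Lovász partition of $[0,1]^n$, random affine losses with unique minimizers and no switches can force either of the following on every learner:*

*(a) expected regret $T/2$ against the round-wise optima;*

*(b) expected regret at least $\sqrt{nT}/5$ against the best fixed point, when $T\ge n$.*

For payoffs independent of $y$, the saddle-point regret of [1, Eq. (2)] is the regret in (a). So (a) also refutes the literal form of [1, Theorem 3.2]. Appendix C proves the proposition and shows that changing the boundary rule cannot restore the round-wise rate.

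## 5 Conclusion

The polyhedral rate counts bits. The epoch comparator chooses $1+s$ vertices, which takes about $(1+s)\log_2V$ bits. The product inequality charges the learner once for each bit, and the lower bound spends each bit on the majority of one block.

## Limitations

We prove the corrected form of [1, Theorem 4.3], since its literal form is false. As in [1, Proposition D.2], the general lower bound is a worst case over partitions. The $\sqrt{dT}$ branch of the phase transition in [1, Theorem 4.5] does not carry over to epoch regret. Indeed, our hard instance has $d=\lfloor\log_2V\rfloor$ and forces regret $\Omega(\sqrt{(1+s)dT})$ whenever $(1+s)d\le T$.

## References

[1] Y. Li, F. Jiang, Y. Feng, K. Zheng, B. Alomair, L. Niu, B. Ramasubramanian, L. Bushnell, and R. Poovendran. Polyhedral instability governs regret in online learning. arXiv:2605.13692, 2026.

[2] F. Orabona and D. Pál. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. arXiv:1511.02176, 2015.

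[3] P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

[4] R. Freeman, D. M. Pennock, C. Podimata, and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.

[5] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[6] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[7] E. Hazan and S. Kale. Online submodular minimization. *JMLR* 13:2903–2922, 2012.

[8] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.

[9] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning* 32, 1998.

[10] H. Gokcesu and S. S. Kozat. Optimal tracking in prediction with expert advice. arXiv:2208.03708, 2022.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2, 1988.

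## A Proofs: Upper Bounds

Let $v_j$ be a vertex attaining the $j$th minimum in (2). For $t\in I_j$, put $r_t=\ell_t(x_t)-\ell_t(v_j)$. Then $|r_t|\le1$ and $\mathrm{Reg}_T=\sum_tr_t$.

### A.1 Proof of Theorem 3.1

If round $t$ does not open an epoch, then $p$ is supported on $\mathcal R_t$, where $\ell_t$ is affine. Hence $\sum_vp(v)(\ell_t(x_t)-\ell_t(v))=0$. The update factors are positive, so $p$ remains a probability vector.

After the opening round of epoch $j$, we have $p(v_j)\ge1/V$. Each later round of the epoch multiplies $p(v_j)$ by $1+\eta r_t$. Since $p(v_j)$ never exceeds 1, these factors have product at most $V$. In the opening round, $0<1+\eta r_t\le2$. Therefore

$$
\prod_{t=1}^T(1+\eta r_t)\le(2V)^{1+s}. \tag{3}
$$

Take logarithms and use $\ln(1+z)\ge z-z^2$, valid for $z\ge-1/2$:

$$
\mathrm{Reg}_T\le\frac{(1+s)\ln(2V)}{\eta}+\eta T.
$$

If $\eta<1/2$, this is the claimed bound. If $\eta=1/2$, the claimed bound is at least $T$ and holds trivially. ∎

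### A.2 Proof of Theorem 3.2

For $q=1,\dots,T$, let $\eta_q=\min\{1/2,\sqrt{q\ln(4V)/T}\}$. Keep a row of vertex weights $w(q,\cdot)$ with initial total $2^{-q}$. From round 2 on, play

$$
x_t=\frac{\sum_{q,v}\eta_q\,w(q,v)\,v}{\sum_{q,v}\eta_q\,w(q,v)}.
$$

After a round that opens an epoch, spread each row's total uniformly over the new region's vertices. After any other round, multiply $w(q,v)$ by $1+\eta_q(\ell_t(x_t)-\ell_t(v))$. Since $\ell_t$ is affine on the region, this preserves the sum of all weights, which therefore stays at most 1.

At the end of epoch $j$, the total of row $q$ is at least $w(q,v_j)$. So the epoch multiplies that total by at least $(2V)^{-1}\prod_{t\in I_j}(1+\eta_qr_t)$. Taking $q=J$ gives

$$
\prod_{t=1}^T(1+\eta_Jr_t)\le2^J(2V)^J=(4V)^J.
$$

Conclude as after (3). ∎

### A.3 Proof of Corollary 3.3

The preceding proof holds for every sequence of losses and regions. It never uses that $\mathcal R_t$ contains a minimizer of $\ell_t$. Apply it to $\ell_t=f_L^t(\cdot,y_t)$ and the game's active cells. Then

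$$
\mathrm{Gap}_T=\mathrm{Reg}_T+\max_{y\in\mathcal Y}\sum_{t=1}^T\big(f_L^t(x_t,y)-f_L^t(x_t,y_t)\big).
$$

Choose $y_t$ by projected supergradient ascent [6] with step $\gamma=D/(L_y\sqrt T)$. By concavity and nonexpansiveness of projection, the $t$th summand is at most

$$
\frac{\|y_t-y\|^2-\|y_{t+1}-y\|^2}{2\gamma}+\frac{\gamma L_y^2}{2}.
$$

These terms sum to at most $L_yD\sqrt T$. ∎

## B Proofs: Lower Bounds

### B.1 Block Majorities

For $1\le m\le T$, cut the rounds into $m$ consecutive *blocks*, each of length at least $\lfloor T/m\rfloor\ge T/(2m)$. Let $b_1,\dots,b_T$ be independent fair bits. Choose a majority bit for each block, and write $\hat b_t$ for that of the block containing $t$.

**Lemma B.1.** $\ \mathbb E\sum_{t=1}^T|\hat b_t-b_t|\le T/2-\sqrt{mT/24}$.

*Proof.* A block of length $L$ contributes $(L-|Z|)/2$, where $Z$ is a sum of $L$ independent fair signs. We have $\mathbb EZ^2=L$ and $\mathbb EZ^4=3L^2-2L\le3L^2$. Hölder's inequality gives $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$. Hence $\mathbb E|Z|\ge\sqrt{L/3}\ge\sqrt{T/(6m)}$. Sum over the $m$ blocks. ∎

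### B.2 Proof of Theorem 4.1

**Construction.** Let $k=\lfloor\log_2V\rfloor$. Divide $\mathcal X=[0,3]\times[0,1]^{k-1}$ into three unit cubes, assigning shared points to the outer two. Each cube has $2^k\le V$ vertices.

Take $m=\min\{T,(1+s)k\}$ blocks. Since $1+s\le m\le(1+s)k$, they can be arranged in $1+s$ consecutive groups of between 1 and $k$ blocks. Assign the two outer cubes to the groups alternately. In the $i$th block of a group, let $F_0,F_1$ be the two facets of the group's cube orthogonal to coordinate $i$, and set

$$
\ell_t(x)=\tfrac13\min_{u\in F_{b_t}}\|x-u\|_1 .
$$

The minimum is a sum of coordinatewise distances to intervals with integer endpoints. So $\ell_t$ is convex and affine on each cube, and its values lie in $[0,1]$. All its minimizers lie in the group's cube. Thus the groups are the epochs, and $\mathrm{RS}_T=s$.

**The learner.** The facets $F_0,F_1$ are at distance 1, and $b_t$ is independent of $x_t$. The triangle inequality gives $\mathbb E\,\ell_t(x_t)\ge1/6$.

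**The comparator.** The blocks of an epoch use distinct coordinates, so some vertex of its cube lies on the majority facet of every block. This vertex loses $|\hat b_t-b_t|/3$ in round $t$. By Lemma B.1,

$$
\mathbb E\,\mathrm{Reg}_T\ge\tfrac13\sqrt{mT/24}\ge\tfrac1{15}\sqrt{mT}.\qquad∎
$$

### B.3 Proof of Theorem 4.2

We use payoffs independent of $y$, so that $\mathrm{Gap}_T=\mathrm{Reg}_T$. An affine function on $[0,1]^n$ is the Lovász extension of a modular, hence submodular, set function. It therefore suffices to construct affine losses.

**Schedule.** Let $k=\lfloor\log_2(n+1)\rfloor$ and $J=1+s$. Each even-numbered epoch will be a single *separator* round. Cut the other $T'=T-\lfloor J/2\rfloor\ge\lceil J/2\rceil$ rounds into $m=\min\{T',k\lceil J/2\rceil\}$ blocks. Give each odd-numbered epoch between 1 and $k$ of them. Note that $T'\ge T/2$ and $m\ge\frac12\min\{T,kJ\}$.

**Binary search.** The identity cell has vertices $c_a=\mathbf 1_{\{1,\dots,a\}}$ for $0\le a\le n$. Start each odd epoch with the interval of candidates $A=\{0,\dots,2^k-1\}$. In each block, let $i$ be the least element of the upper half of $A$, and set

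$$
h_t(x)=|x_i-b_t|.
$$

After the block, keep the upper half of $A$ if the majority bit is 1, and the lower half otherwise. On separators, set $h_t=0$.

The $i$th coordinate of $c_a$ is 1 exactly when $a\ge i$. Any candidate $a$ surviving the epoch therefore has $h_t(c_a)=|\hat b_t-b_t|$ throughout it. The learner's expected loss is $1/2$ in every block round, since $b_t$ is independent of $x_t$ and $i$. By Lemma B.1, the expected regret for the losses $h_t$ against these vertices is at least

$$
\sqrt{mT'/24}\ge\sqrt{T\min\{T,kJ\}/96}.
$$

**Fixing the active cells.** Let $z_t=b_t\mathbf 1$ in block rounds and $z_t=\mathbf 1_{\{n\}}$ on separators. In both cases $z_t$ minimizes $h_t$. For $0<\delta<1$, use the losses

$$
\ell_t(x)=(1-\delta)h_t(x)+\delta\,\|x-z_t\|_1/n. \tag{4}
$$

Each is affine on the cube, has values in $[0,1]$, and has the unique minimizer $z_t$. Sorting assigns $\mathbf 0$ and $\mathbf 1$ to the identity cell and $\mathbf 1_{\{n\}}$ to another cell. So the epochs are as scheduled, and $\mathrm{SC}_T=s$. Replacing $h_t$ by $\ell_t$ changes regret by at most $2\delta T$. Since $\sqrt{96}<10$, a small enough $\delta$ gives the claim. ∎

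## C Separations Between Comparators

**Proof of Proposition 4.4.** For (a), take $\ell_t(x)=\|x-b_t\mathbf 1\|_1/n$. Its unique minimizer $b_t\mathbf 1$ has loss 0 and is assigned to the identity cell. Every learner has expected loss $1/2$ per round. When $n=1$ there is only one region, so no boundary rule is involved.

For (b), we perturb the instance of Hazan and Kale [7, Theorem 14]. Take $n$ blocks, put $h_t(x)=|x_i-b_t|$ in block $i$, and use (4) with $z_t=b_t\mathbf 1$. Again there are no switches. Compare the learner with the fixed point whose $i$th coordinate is the majority bit of block $i$. By Lemma B.1, the expected regret is at least $\sqrt{nT/24}-2\delta T$. This exceeds $\sqrt{nT}/5$ for small $\delta$. ∎

**Remark C.1 (No boundary rule restores the round-wise rate).** Fix a partition, a class of $[0,1]$-valued losses, and a rule giving each loss an active region, all independent of $T$. For each region $P$ that can be active, let

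$$
\gamma_P=\inf_\mu\ \sup_{\ell\text{ with active region }P}\big(\mathbb E_{x\sim\mu}\ell(x)-\min\ell\big),
$$

where $\mu$ ranges over distributions on $\mathcal X$. If some $\gamma_P>0$, choosing each loss against the law of $x_t$ forces expected round-wise regret at least $\gamma_PT/2$ with no switches. Otherwise, playing a $1/T$-optimal $\mu$ for the last observed region gives expected round-wise regret at most $2+\mathrm{RS}_T$. Thus at $\mathrm{RS}_T=0$ the minimax round-wise regret is either linear or bounded. It is never of order $\sqrt T$.

## D Extended Related Work

**Multiplicative updates.** Linear multiplicative updates and their analysis through $\ln(1+z)\ge z-z^2$ appear in the Prod algorithm [8]. Gaillard, Stoltz and van Erven [3] apply the update to excess losses, which conserves total weight. The mixing of learning rates in Appendix A.2 is also theirs. Freeman et al. [4] observe that with a single rate, the analysis needs no potential function because a probability is at most 1. Inequality (3) carries their argument across region changes. Redistributing weight to follow a changing comparator goes back to [9].

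**Lower bounds for experts.** Lemma B.1 is the block argument of Ben-David, Pál and Shalev-Shwartz [5], with the standard fourth-moment proof of Khintchine's inequality. Gokcesu and Kozat [10, Corollary III.3] obtain the same capped expression for tracking experts. Appendix B.2 realizes this bound with convex piecewise-linear losses whose minimizers produce exactly the prescribed region switches.

**Submodular lower bounds.** Binary search over thresholds is the standard example of a mistake tree in the sense of [11]. Appendix B.3 combines it with the one-coordinate losses of [7]. This replaces the construction in [1, Appendix D.2], whose payoffs need not be submodular. There, at $y=1$, a set receives the random sign $\varepsilon_a$ of the longest chain prefix $\{1,\dots,a\}$ it contains. Submodularity on $\{1\}$ and $\{2\}$ then requires $\varepsilon_1\ge\varepsilon_2$, which fails with probability $1/4$.
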